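# Metrics Portfolios Certify Joint Stochastic Dominance up to a Bounded Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk aware benchmarks compare two models by aggregating $N$ metrics into a scalar portfolio and testing the portfolios for stochastic dominance. A model can win for every choice of weights and still fail to dominate jointly in all metrics. We prove that this defect does not accumulate. If every portfolio of one model dominates in the first order, then its total scores over any number of independent prompts dominate jointly after a shift of $O(N)$, and the order $N$ is optimal. The dominance is exact, so it covers arbitrarily rare failures. The same holds in the second order, with shift $O(N/(1-2\varepsilon))$, when the portfolios have violation ratios at most $\varepsilon<1/2$. Without that condition the shift can grow with the number of prompts. As a consequence, univariate portfolio statistics give finite-sample confidence bounds on the violation of joint dominance.

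## 1 Introduction

A language model is judged on many metrics at once, and its users care about bad outcomes as well as averages. Nitsure et al. (2024) address both concerns by forming a *metrics portfolio* and comparing portfolios in first and second order stochastic dominance (FSD and SSD). Rioux et al. (2024) object that aggregation ignores the dependence between metrics, and test multivariate dominance by regularized optimal transport.

How much do portfolios actually lose? For a single prompt, dominance of all portfolios is strictly weaker than joint dominance. A deployed model, however, answers many prompts. A useful guarantee for its totals should meet three requirements:

1. ***All users.*** It should cover every monotone, or every risk averse, preference over the vector of totals.
2. ***All tails.*** It should have no additive error in probability, since such an error hides rare failures.
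3. ***All horizons.*** It should hold for every number $T$ of prompts, with constants that do not depend on the models.

The closest earlier result is due to Fritz (2020). For a fixed pair of models, it turns first order dominance of portfolios into joint dominance of i.i.d. totals after a shift of $o(T)$, with no rate. Our contributions are:

1. ***Joint Dominance from Portfolios (Theorem 3.1).*** A shift of $O(N)$ suffices for every $T$ and all scores in $[0,1]^N$, identically distributed or not. This is an analogue for stochastic orders of the Shapley–Folkman theorem (Starr, 1969): what linear functionals miss about a sum is bounded by the dimension, however many terms there are.
2. ***Optimality and the Role of Violation Ratios (Theorem 3.2).*** The order $N$ is sharp for FSD. SSD of all portfolios alone can require a shift of order $\sqrt T$. A bound on the violation ratio restores a bounded shift, with optimal dependence on that bound.
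3. ***Statistical Certification (Section 4).*** The result applies to copula portfolios, and gives a confidence bound on the joint violation whose sampling error from $n$ test prompts is of order $\sqrt{N/n}$.

Earlier work is discussed in Appendix A, and all proofs are in Appendices B–E.

## 2 Stochastic Dominance for Several Metrics

### 2.1 First and Second Order Dominance

Larger scores are better, vectors are compared coordinatewise, and $\mathbf 1=(1,\dots,1)$. Let $X,Y$ be bounded random vectors in $\mathbb R^N$.

**First order.** We write $X\succcurlyeq_{\rm FSD}Y$ if $\mathbb P(X\in U)\ge \mathbb P(Y\in U)$ for every closed upper set $U$. Equivalently, some coupling has $X\ge Y$ almost surely (Strassen, 1965).

**Second order.** We write $X\succcurlyeq_{\rm SSD}Y$ if $\mathbb Eu(X)\ge\mathbb Eu(Y)$ for every nondecreasing concave $u:\mathbb R^N\to\mathbb R$.

**Portfolios.** A portfolio of $X$ is a real random variable $\lambda\cdot X$, where $\lambda$ is a probability vector.

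### 2.2 Relaxations of Stochastic Dominance

**Violation ratio.** For real random variables $\xi,\xi'$ with quantile functions $F^{(-1)}_\xi,F^{(-1)}_{\xi'}$, the ratio of Leshno and Levy (2002) is

$$\varepsilon_{\mathsf W_1}(\xi,\xi')=\frac{\int_0^1\big(F^{(-1)}_{\xi'}-F^{(-1)}_{\xi}\big)_+}{\mathsf W_1(\xi,\xi')},\qquad \mathsf W_1(\xi,\xi')=\int_0^1\big|F^{(-1)}_{\xi'}-F^{(-1)}_{\xi}\big|,$$

with $0/0=0$. It is the $L_1$ counterpart of the FSD ratio used by Nitsure et al. (2024). It vanishes exactly under FSD, and

$$\mathbb E\xi-\mathbb E\xi'=\big(1-2\varepsilon_{\mathsf W_1}(\xi,\xi')\big)\,\mathsf W_1(\xi,\xi').\tag{1}$$

In particular, SSD already implies a ratio of at most $1/2$.

**Slack.** Let $X_1,\dots,X_T\in[0,1]^N$ be the independent score vectors of one model, and $Y_1,\dots,Y_T\in[0,1]^N$ the independent score vectors of another. Put $\mathsf X_T=\sum_tX_t$ and $\mathsf Y_T=\sum_tY_t$. The first order *slack* is

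$$s^{(1)}_T=\inf\{s\ge0:\ \mathsf X_T+s\mathbf 1\succcurlyeq_{\rm FSD}\mathsf Y_T\}.$$

The second order slack $s_T^{(2)}$ is defined with SSD. A slack of $s$ is a credit of $s$ perfect responses.

## 3 From Portfolio Dominance to Joint Dominance

**Theorem 3.1 (Bounded slack).** *There is an absolute constant $K_\star$ such that the following hold for all $N$ and $T$. Each hypothesis is assumed for all $t\le T$ and all probability vectors $\lambda$.*

*(i) If $\lambda\cdot X_t\succcurlyeq_{\rm FSD}\lambda\cdot Y_t$, then*
$$\mathsf X_T+K_\star N\,\mathbf 1\ \succcurlyeq_{\rm FSD}\ \mathsf Y_T .$$

*(ii) If $\lambda\cdot X_t\succcurlyeq_{\rm SSD}\lambda\cdot Y_t$ and $\varepsilon_{\mathsf W_1}(\lambda\cdot X_t,\lambda\cdot Y_t)\le\varepsilon<\frac12$, then*
$$\mathsf X_T+\frac{K_\star N}{1-2\varepsilon}\,\mathbf 1\ \succcurlyeq_{\rm SSD}\ \mathsf Y_T .$$

*(iii) If only $\varepsilon_{\mathsf W_1}(\lambda\cdot X_t,\lambda\cdot Y_t)\le\varepsilon<\frac12$, then for each $s\ge K_\star N/(1-2\varepsilon)$ some coupling satisfies*
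$$\mathbb P(\mathsf X_T+s\mathbf 1\ge\mathsf Y_T)\ge1-e^{-(1-2\varepsilon)s/K_\star}.$$

The scores may be discrete or continuous, and their covariances may be singular.

**Theorem 3.2 (Optimality).** *There are i.i.d. score sequences with the following properties.*

*(i) For each $N\ge3$, the hypothesis of Theorem 3.1(i) holds and $\liminf_T s^{(1)}_T\ge\frac18\lfloor\frac{N-1}2\rfloor$.*

*(ii) For each $N\ge2$ and $\varepsilon\in[\frac{11}{24},\frac12)$, the hypothesis of Theorem 3.1(ii) holds and $\sup_Ts^{(2)}_T\ge\frac1{288(1-2\varepsilon)}$.*

*(iii) For each $N\ge2$, all portfolios are ordered in SSD and $s^{(2)}_T\ge\sqrt T/6$ for every $T$.*

**Corollary 3.3 (Optimal horizon).** *Suppose $\lambda\cdot X_t\succcurlyeq_{\rm FSD}\lambda\cdot Y_t+\beta$ for some $\beta>0$ and all $t,\lambda$. Then $\mathsf X_T\succcurlyeq_{\rm FSD}\mathsf Y_T$ whenever $T\ge K_\star N/\beta$. For $N\ge3$, the order $N/\beta$ is optimal as $\beta\to0$.*

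**Idea of the proof.** Portfolio dominance bounds every mixed moment difference by the mean gaps of the metrics involved. Hence one exponentially tailed noise makes the two totals comparable for every $T$. This gives (iii).

Exact dominance requires removing that noise. Fix an upper set. We charge each outcome on which the coupling fails to a nearby and much likelier outcome on which it has room to spare. This uses a local large deviation estimate whose two sides match up to a factor independent of $T$.

## 4 Certified Multi-Metric Benchmarking

**Copula portfolios.** The independent copula portfolio of Nitsure et al. (2024) is $\prod_ir_i^{\lambda_i}$, where $r_i$ is the pooled CDF value of metric $i$. On a test set with $n_0\ge2$ pooled evaluations, $r_i\in[1/n_0,1]$. Put $X_i=1+\log r_i/\log n_0$. The copula portfolio is an increasing function of $\lambda\cdot X$, so its FSD for all weights is exactly the hypothesis of Theorem 3.1(i).

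Under that hypothesis, the evaluations on $T$ independently drawn prompts can be coupled as follows. Almost surely, in every metric, the geometric mean rank of the first model is at least $n_0^{-K_\star N/T}$ times that of the second.

**Statistical significance.** Suppose that prompts are i.i.d. and that we observe $n$ score vectors per model. With $F^n$ denoting empirical CDFs and $K$ a suitable absolute constant, set

$$\bar\eta=\sup_{\lambda,u}\big(F^n_{\lambda\cdot X}(u)-F^n_{\lambda\cdot Y}(u)\big)+K\sqrt{\frac{N+\log(2/\alpha)}n}.$$

**Corollary 4.1.** *With probability at least $1-\alpha$, simultaneously for all $T$,*

$$\inf_{\rm couplings}\ \mathbb E\max_i\Big(\frac{\mathsf Y_{T,i}-\mathsf X_{T,i}}T\Big)_+\le\frac{K_\star N}T+2\bar\eta .$$

No dominance is assumed here. The left side is an optimal transport measure of the violation of joint FSD, and the right side uses only univariate distributions.

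## 5 Conclusion

First order portfolio tests lose $\Theta(N)$ responses' worth of score in the worst case, whatever the horizon. Second order tests also lose a bounded amount once their violation ratios stay away from $1/2$. We have not determined the optimal joint dependence on $N$ and $\varepsilon$ in the second order.

## Impact Statement

The guarantees require bounded scores and independent prompts. The constant $K_\star$ produced by our proof is large, and we make no claim about the cost of optimizing over $\lambda$.

---

# Supplementary Material

## A Related Works on Stochastic Dominance

**Portfolio orders.** Comparing vectors through all positive linear combinations goes back to Kolm (1977) and Muliere and Scarsini (1989). Dentcheva and Ruszczyński (2009) use it in optimization. Guéant (2026) gives recent counterexamples to the sufficiency of projection tests for the convex order. Rioux et al. (2024), Müller and Wiesel (2026) and Light (2026) relax the joint order through optimal transport.

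**Dominance of sums.** Aubrun and Nechita (2009), on the line, and Fritz (2020), in general, show that strictly ordered cumulant generating functions force dominance of i.i.d. sums for large $T$. Mu et al. (2021) give an explicit horizon for a related scalar problem. Applying Fritz's theorem to $X+\beta\mathbf 1$ and $Y$ for each $\beta>0$ gives the $o(T)$ bound quoted above. That argument needs only ordered cumulant generating functions, which is weaker than our hypothesis, but it gives no rate.

**Borrowed techniques.** Creating dominance by adding noise is an idea of Pomatto et al. (2020). Our noise is an analytic version of the $\ell_\infty$ noise of Hardt and Talwar (2010), and we couple by the flow of Moser (1965).

Lemma B.1 adapts the method of Bonis (2020) to singular covariances. We claim no novelty for it; see Fang et al. (2026) for covariance-free Wasserstein bounds. The upper bound in Lemma B.2 is the argument of Esseen (1966). Its lower bound is related to the small ball estimate of Beck (1983) for random signs.

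## B A Local Large Deviation Bound

**Notation.** The letter $K$ denotes absolute constants that may change from line to line. We write $|x|_p$ for the $\ell_p$ norm. The vectors $|\theta|,\theta^+,\theta^-$ are taken coordinatewise, with $\theta=\theta^+-\theta^-$. For a positive vector $b$, let $[b]=\prod_i[-b_i,b_i]$.

In this appendix $W=\sum_t\xi_t$ is a sum of independent vectors, each supported in a translate of $[0,1]^N$. Let $\Sigma$ be its covariance and $\Sigma^\dagger$ the pseudoinverse. Define

$$\Lambda_W(\theta)=\log\mathbb Ee^{\theta\cdot W},\qquad I_W(x)=\sup_\theta\{\theta\cdot x-\Lambda_W(\theta)\},$$

$$Q_b(W)=\det\big(\mathrm{Id}+\Sigma^{1/2}\mathrm{diag}(b)^{-2}\Sigma^{1/2}\big)^{-1/2}.$$

The quantity $Q_b$ is nondecreasing in $b$, and $Q_{ub}\le u^NQ_b$ for $u\ge1$.

**Lemma B.1.** *If $\mathbb EW=0$, then $W$ can be coupled with $G\sim\mathcal N(0,\Sigma)$ so that $\mathbb E|W-G|_\infty\le6N$.*

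*Proof.* Center each $\xi_t$. By Kantorovich duality it suffices to test smooth $f$ with bounded derivatives and $|\nabla f|_1\le1$. For $\tau\in[0,1]$ put
$$\sigma=\sqrt{1-\tau},\qquad H=\tau\Sigma+N\,\mathrm{Id},\qquad F=\sigma W+Z,$$
with $Z\sim\mathcal N(0,H)$ independent of $W$. At $\tau=0$ and $\tau=1$, the value $\mathbb Ef(F)$ is within $N$ of $\mathbb Ef(W)$ and $\mathbb Ef(G)$ respectively.

Let $d_t=\xi_t'-\xi_t$, where $\xi'_t$ is an independent copy. Put $\eta=H^{-1}Z$ and $u_t=(d_t^\top H^{-1}d_t)^{1/2}$. Exchanging $\xi_t$ and $\xi_t'$ gives
$$\mathbb E[\xi_t\cdot\nabla f(F)]=\tfrac12\mathbb E\big[d_t\cdot(\nabla f(F+\sigma d_t)-\nabla f(F))\big].$$
A Gaussian change of measure and integration by parts then give $\frac d{d\tau}\mathbb Ef(F)=-\frac12\mathbb E[v\cdot\nabla f(F)]$, where
$$v=\frac1{2\sigma}\sum_td_t\big(e^{\sigma d_t\cdot\eta-\sigma^2u_t^2/2}-1\big)-\Sigma\eta .$$
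Let $q_t=d_t^\top\Sigma^\dagger d_t$. Then $u_t^2\le\min(1,q_t/\tau)$ and $\sum_t\mathbb Eq_t\le2N$.

Given $\eta$, the terms of $v$ are independent, so
$$\mathbb E\big|v-\mathbb E[v\mid\eta]\big|_2^2\le\frac N{4\sigma^2}\sum_t\mathbb E\big(e^{\sigma^2u_t^2}-1\big)\le\frac{N^2}\tau .$$
For a standard normal $G_0$ and $0\le u\le1$,
$$\mathbb E\big(e^{-u^2/2}\sinh(uG_0)-uG_0\big)^2=\sinh(u^2)-u^2\le u^6 .$$
Since $d_t$ is symmetric and $\Sigma=\frac12\sum_t\mathbb Ed_td_t^\top$, this yields $\mathbb E\big|\mathbb E[v\mid\eta]\big|_\infty\le\sum_t\mathbb Eu_t^3$.

Finally, $\int_0^\infty\min(1,q/\tau)^{3/2}d\tau=3q$. Thus $\int_0^1\mathbb E|v|_\infty\,d\tau\le2N+6N$, and the total error is at most $2N+4N$. ∎

**Lemma B.2.** *Let $r=104N$. For every $x$,*
$$\mathbb P(|W-x|_\infty\le r)\le K^NQ_{r\mathbf 1}(W),\qquad \mathbb P(|W-\mathbb EW|_\infty\le r)\ge K^{-N}Q_{r\mathbf 1}(W).$$

*Proof.* **Upper bound.** The function $\prod_j\big(\frac{\sin(z_j/2r)}{z_j/2r}\big)^2$ is at least $K^{-N}$ on $[r\mathbf 1]$. It is the characteristic function of a density bounded by $r^N$ and supported on $[-1/r,1/r]^N$. For $\omega$ in that cube, $|\omega\cdot d_t|\le1$, so
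$$|\mathbb Ee^{i\omega\cdot W}|=\prod_t\big(\mathbb E\cos(\omega\cdot d_t)\big)^{1/2}\le e^{-\omega^\top\Sigma\omega/3}\le e^{N/3}e^{-\omega^\top(\Sigma+r^2\mathrm{Id})\omega/3}.$$
Integrating over $\omega$ proves the bound.

**Lower bound.** Center each $\xi_t$ and let $\Sigma_t\preceq N\,\mathrm{Id}$ be its covariance. Split the summands by fair coins as $W=W'+W''$, with covariances $\Sigma',\Sigma''$. The mean of $\mathrm{tr}[(\Sigma'-\Sigma'')^2\Sigma^\dagger]$ is $\sum_t\mathrm{tr}[\Sigma_t^2\Sigma^\dagger]\le N^2$. Fix a split for which this trace is at most $N^2$.

On the range of $\Sigma$, let $P=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. Apply $\Sigma^{1/2}P^{1/2}$ and $\Sigma^{1/2}(\mathrm{Id}-P)^{1/2}$ to one standard Gaussian vector. Since $|\sqrt p-\sqrt{1-p}|\le|2p-1|$, this couples $\mathcal N(0,\Sigma')$ and $\mathcal N(0,\Sigma'')$ with mean squared distance at most $N^2$. By Lemma B.1, some coupling of $W'$ and $W''$ has $\mathbb E|W'+W''|_\infty\le13N$.

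In that coupling, Markov's inequality shows that
$$|W'+W''|_\infty\le r/2\quad\text{and}\quad W'^\top\Sigma^\dagger W'\le4N$$
hold together with probability at least $1/2$. Tile space by cubes of side $r/2$. Let $p_j$ be the probability that both hold and $W'$ lies in cube $j$.

The cubes with $p_j>0$ lie in $\{z:z^\top(\Sigma+r^2\mathrm{Id})^{-1}z\le9N\}$. Comparing volumes, there are at most $K^N/Q_{r\mathbf 1}$ of them. For the original independent $W',W''$, Cauchy–Schwarz now gives
$$\mathbb P(|W|_\infty\le r)\ge\sum_jp_j^2\ge K^{-N}Q_{r\mathbf 1}.\qquad∎$$

**Proposition B.3.** *If $b\ge104N\,\mathbf 1$, then for all $x,\theta\in\mathbb R^N$,*

$$\mathbb P(W\in x+[b])\le K^NQ_b(W)\,e^{\Lambda_W(\theta)-\theta\cdot x+2b\cdot|\theta|},\tag{B1}$$

$$\mathbb P(W\in x+[3b])\ge K^{-N}Q_b(W)\,e^{-I_W(x)}.\tag{B2}$$

*Proof.* Shrinking coordinate $i$ by the factor $104N/b_i$ extends Lemma B.2 to the box $[b]$.

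Tilt the law by $e^{\theta\cdot W-\Lambda_W(\theta)}$. The summands remain independent, and each tilted summand has density between $e^{-|\theta|_1}$ and $e^{|\theta|_1}$ with respect to its original law. The tilted covariance therefore lies between $e^{-|\theta|_1}\Sigma$ and $e^{|\theta|_1}\Sigma$. So $Q_b$ changes by a factor of at most $e^{N|\theta|_1/2}\le e^{b\cdot|\theta|}$. The upper bound of Lemma B.2 under the tilted law gives (B1).

For (B2), assume $I_W(x)<\infty$. Then $\theta\cdot x-\Lambda_W(\theta)-2b\cdot|\theta|$ attains its maximum. At a maximizer, the tilted mean $y=\nabla\Lambda_W(\theta)$ satisfies $x-y\in[2b]$ and $\theta\cdot(x-y)=2b\cdot|\theta|$. Hence
$$\mathbb P(W\in y+[b])\ge K^{-N}Q_b\,e^{\Lambda_W(\theta)-\theta\cdot y-2b\cdot|\theta|}\ge K^{-N}Q_b\,e^{-I_W(x)}.\qquad∎$$

## C Consequences of Portfolio Dominance

### C.1 Setup

Assume the violation ratio bound of Theorem 3.1, with $\varepsilon=0$ in part (i). Put $\gamma=1-2\varepsilon$ and pass to the losses
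$$A_t=\gamma(\mathbf 1-X_t),\qquad B_t=\gamma(\mathbf 1-Y_t).$$
By (1), $m_t=\mathbb EB_t-\mathbb EA_t\ge0$. Define
$$M=\sum_tm_t,\qquad S=\sum_tA_t,\qquad R=\sum_tB_t-M.$$

The constants are chosen in the following order.

- Set $\delta=10^{-3}$.
- Take an absolute $c\le1/20$ so small that every bound $Kc$ below is at most $\delta$.
- Take any $C\ge K_\star N$ and set $\kappa=cC$. The absolute constant $K_\star\ge1/c$ is so large that $\delta C\ge104N$ and every factor $K^N$ below is at most $e^{\delta\kappa}$.

Put
$$a=C\mathbf 1+M,\qquad\|x\|=\max_i|x_i|/a_i,\qquad\Theta=\{\theta:a\cdot|\theta|\le\kappa\}.$$
Our goal is to compare $S$ with $R+a=\sum_tB_t+C\mathbf 1$. For integers $k\ge1$ we also use
$$b_k=C\mathbf 1+e^{-ck}M,\qquad\Theta_k=\{\theta:b_k\cdot|\theta|\le\kappa k\},\qquad L_k=66e^k.$$
Note that $\Theta\subset\Theta_1\subset\Theta_2\subset\cdots$.

### C.2 Moment Generating Functions

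We drop the index $t$ when discussing one prompt.

**Lemma C.1.** *We have*
$$H(\theta):=\mathbb Ee^{\theta\cdot B}-\mathbb Ee^{\theta\cdot A}=\sum_im_i\theta_i\big(1+\psi_i(\theta)\big).$$
*Each $\psi_i$ is a power series whose coefficients are bounded in absolute value by those of $8(e^{8(\theta_1+\dots+\theta_N)}-1)$.*

*Proof.* For $\theta\ge0$, (1) gives $\gamma\,\mathsf W_1(\theta\cdot A,\theta\cdot B)\le\theta\cdot m$. Both variables lie in $[0,\gamma|\theta|_1]$, so for $k\ge2$,
$$|\mathbb E(\theta\cdot B)^k-\mathbb E(\theta\cdot A)^k|\le k|\theta|_1^{k-1}\,\theta\cdot m .$$
The polarization identity $k!\,x_1\cdots x_k=\sum_{J\subset\{1,\dots,k\}}(-1)^{k-|J|}(\sum_{j\in J}x_j)^k$ involves only nonnegative combinations of the $x_j$. Hence
$$\Big|\mathbb E\prod_{j=1}^kB_{i_j}-\mathbb E\prod_{j=1}^kA_{i_j}\Big|\le\frac{2^kk^{k+1}}{k!}\max_jm_{i_j}\le8^k\max_jm_{i_j}.\tag{C1}$$
In the Taylor series of $H$, factor $m_{i_j}\theta_{i_j}$ out of each term, using the first position $j$ that attains the maximum. Terms with maximum zero vanish. There are $k$ possible positions, and $\sum_{k\ge2}k8^ku^{k-1}/k!=8(e^{8u}-1)$. ∎

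**Lemma C.2.** *We have*
$$|\Lambda_R-\Lambda_S|\le\delta\kappa\ \text{ on }\Theta,\qquad 2^{-N}\le Q_a(R)/Q_a(S)\le2^N.\tag{C2}$$
*If the portfolios are also ordered in SSD, then for $\theta\in\Theta_k$,*
$$\Lambda_R(\theta)+a\cdot\theta\ \ge\ \Lambda_S(\theta)+b_k\cdot|\theta|-L_k\,a\cdot\theta^-.\tag{C3}$$

*Proof.* By the mean value theorem for the logarithm,
$$h(\theta):=\Lambda_R(\theta)+M\cdot\theta-\Lambda_S(\theta)=\sum_t\frac{H_t(\theta)}{z_t},\qquad e^{-|\theta|_1}\le z_t\le e^{|\theta|_1}.$$
On $\Theta$ we have $|\theta|_1\le c$. Lemma C.1 then gives $|h(\theta)-M\cdot\theta|\le Kc\,M\cdot|\theta|\le\delta\kappa$.

By (C1), the $(i,j)$ covariances of $R$ and $S$ differ by at most $65(M_i+M_j)\le130a_ia_j/C$. After dividing coordinate $i$ by $a_i$, the covariance matrices differ by at most $130N/C\le1$ in operator norm. This proves (C2).

Under SSD, test with $e^u-u$, which is nondecreasing and convex on $[0,\infty)$. This gives $H(\theta^+)\ge m\cdot\theta^+$. For $|\theta|_1\le s$ we have $|1+\psi_i|\le8e^{8s}$ and $|\partial_j\psi_i|\le64e^{8s}$, so
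$$H(\theta)\ge m\cdot\theta^+-64e^{8s}\big(m\cdot\theta^-+|\theta^-|_1\,m\cdot\theta^+\big).$$
On $\Theta_k$ we may take $s=ck$, and $M\cdot\theta^+\le Cse^s\le Ce^{2s}$. Dividing by $z_t$ and summing,
$$h(\theta)\ge e^{-s}M\cdot\theta^+-64e^{11s}\,a\cdot\theta^- .$$
Adding $C\mathbf 1\cdot\theta$ and using $b_k\le a$ gives (C3). ∎

### C.3 A Coupling with Noise

**Lemma C.3.** *There is a joint law of $(S,Z,R,Z')$, with $Z$ independent of $S$ and $Z'$ independent of $R$, such that*
$$\rho:=\|S-R\|\le\|Z\|+\|Z'\|+\delta .$$
*The vectors $Z,Z'$ have the same law, and $\mathbb P(\|Z\|\ge u)\le e^{\delta\kappa-200\kappa u}$.*

*Proof.* Let $Z$ have density $\zeta(z)\propto1/\sum_j\cosh(400\kappa z_j/a_j)$. The denominator lies between $\frac12e^{400\kappa\|z\|}$ and $Ne^{400\kappa\|z\|}$. By scaling, $\mathbb Ee^{200\kappa\|Z\|}\le2N2^N$, which gives the tail bound.

Give power series $\sum_\alpha\varphi_\alpha u^\alpha$ the submultiplicative norm $\sum_\alpha9^{|\alpha|_1}|\varphi_\alpha|$. Since $\kappa/a_j\le c$ and $|\sinh|\le\cosh$, the series $\zeta(z)/\zeta(z+u)-1$ has norm at most $e^{3600c}-1$. Inverting by a geometric series gives
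$$\sum_{\alpha\ne0}\frac{9^{|\alpha|_1}}{\alpha!}|\partial^\alpha\zeta(z)|\le Kc\,\zeta(z).$$

For one prompt, let $p_0,p_1$ be the densities of $A+Z$ and $B+Z$, and put $p_\tau=(1-\tau)p_0+\tau p_1$. Taylor expansion and Lemma C.1 give
$$p_1-p_0=H(-\partial)\zeta=-\operatorname{div}\mathsf J,\qquad \mathsf J_i=m_i\big(1+\psi_i(-\partial)\big)\zeta .$$
The derivative bound justifies termwise differentiation. It also shows that $|p_\tau-\zeta|\le Kc\,\zeta$ and $|\mathsf J_i-m_i\zeta|\le Kc\,m_i\zeta$.

The vector field $\mathsf J/p_\tau$ is smooth and bounded, and it solves the continuity equation for $p_\tau$. Its flow therefore carries $p_0$ to $p_1$. It moves coordinate $i$ by an amount within $\delta m_i$ of $m_i$.

Replace $A_t$ by $B_t$ one prompt at a time and glue these couplings. This couples $S+Z$ and $R+Z'$ so that they differ by at most $\delta M_i$ in coordinate $i$. Finally, sample $(S,Z)$ and $(R,Z')$ conditionally on their sums. ∎

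## D Proof of Theorem 3.1

We use the coupling of Lemma C.3 throughout. It gives
$$\mathbb P(S\not\le R+a)\le\mathbb P(\rho>1)\le2e^{\delta\kappa-50\kappa}\le e^{-cC}.$$
Taking $C=\gamma s$ proves part (iii). From now on $C=K_\star N$ and the portfolios are ordered in SSD, as they are in both (i) and (ii).

### D.1 Projection onto the Bulk

Define
$$\Phi(w)=\max_{\theta\in\Theta}\{\theta\cdot w-\Lambda_S(\theta)\},\qquad Q=Q_a(S),\qquad p(w)=Qe^{-\Phi(w)}.$$
The function $\Phi$ is convex and $\kappa$-Lipschitz for $\|\cdot\|$.

For a maximizer $\theta$, put $\pi w=\nabla\Lambda_S(\theta)$ and $d(w)=\|w-\pi w\|$. If $\theta,\theta'$ are both maximizers, then $(\theta-\theta')\cdot S$ is constant, so the two tilted laws agree. Thus $\pi$ is well defined, and it is continuous by compactness of $\Theta$. We call its compact range $\mathcal B$ the *bulk*.

A point $\theta\in\Theta$ is a maximizer exactly when it maximizes the linear form $\theta'\mapsto\theta'\cdot(w-\nabla\Lambda_S(\theta))$ on $\Theta$. Hence $\pi$ is constant on the segment $[w,\pi w]$, we have $\Phi=I_S$ on $\mathcal B$, and
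$$\Phi(w)=\Phi(\pi w)+\kappa\,d(w).\tag{D1}$$

A *net* of a set is a maximal subset with pairwise distances greater than $\delta$. For any net and any $y$, counting points by volume gives
$$\sum_{w\text{ in the net}}e^{-\kappa\|w-y\|/2}\le\sum_{j\ge0}(2j+3)^Ne^{-\delta\kappa j/2}\le e^{\delta\kappa}.\tag{D2}$$

**Lemma D.1.** *For $y\in\mathcal B$ let $\Omega_y=\{\|S-y\|\le3\delta,\ \rho\le1/8\}$. For all $w\in\mathbb R^N$ and $y\in\mathcal B$,*
$$\max\big\{\mathbb P(\|S-w\|\le r),\ \mathbb P(\|R-w\|\le r)\big\}\le p(w)e^{5\kappa r}\qquad(r\ge\delta),\tag{D3}$$
$$\mathbb P(\rho\ge r,\ \|S-w\|\le2\rho)\le p(w)e^{-\kappa r}\qquad(r\ge2\delta),\tag{D4}$$
$$\mathbb P(\Omega_y)\ge e^{-2\delta\kappa}p(y).\tag{D5}$$

*Proof.* For (D3), apply (B1) with $b=ra$ and the maximizer defining $\Phi(w)$. Use (C2) and $Q_{ra}\le e^{Nr}Q_a$.

For (D4), consider the part of the event where $u\le\rho<2u$, with $u=2^jr$ and $j\ge0$. There both $S$ and $R$ are within $6u$ of $w$, and one of $\|Z\|,\|Z'\|$ is at least $u/4$. By (D3) and the independence in Lemma C.3, this has probability at most $2p(w)e^{30\kappa u+\delta\kappa-50\kappa u}$. Sum over $j$.

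For (D5), (B2) gives $\mathbb P(\|S-y\|\le3\delta)\ge e^{-\delta\kappa}p(y)$. Subtract (D4) with $r=1/8$. ∎

On $\Omega_y$, both $S$ and $R$ are within $1/4$ of $y$. As $y$ ranges over a net, at most $7^N\le e^{\delta\kappa}$ of these events occur together.

### D.2 Gains and Losses for One Upper Set

Fix a closed upper set $U$ and define
$$F=\{x:x+a\notin U\},\quad V=\{x:\pi x+a/2\in U\},\quad\mathcal M=\{x:\pi x+a/2\in\partial U\}.$$
With the *gain* $g=\mathbb P(S\notin U,\ R\notin F)$,
$$\mathbb P(R+a\in U)-\mathbb P(S\in U)=g-\mathbb P(S\in U,\ R\in F).\tag{D6}$$

Continuity of $\pi$ and monotonicity of $U$ give three facts:

- Every path from $V$ to its complement meets $\mathcal M$.
- The set $\pi(\mathcal M)$ is at distance at least $1/2$ from $U\cup F$.
- We have $d(x)>1/2$ on $U\setminus V$ and on $F\cap V$.

Let $\mathcal N$ be a net of $\mathcal M$. Let $\chi$ be the probability of the following event: at least one of $S\in U$ and $R\in F$ holds, and exactly one of $S,R$ lies in $V$.

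**Lemma D.2.** *We have $\sum_{w\in\mathcal N}p(w)e^{\kappa d(w)/2}\le e^{6\delta\kappa}g$ and $\chi\le g/10$.*

*Proof.* Let $y$ range over a net of $\pi(\mathcal M)$. Each $\Omega_y$ is contained in the event defining $g$, so (D5) gives $\sum_yp(y)\le e^{3\delta\kappa}g$. If $\|\pi w-y\|\le\delta$, then (D1) gives
$$p(w)e^{\kappa d(w)/2}\le e^{2\delta\kappa}p(y)e^{-\kappa\|w-y\|/2}.$$
Summing with (D2) proves the first claim.

On the event defining $\chi$, the segment $[S,R]$ meets $\mathcal M$. So some $w\in\mathcal N$ is within $\rho+\delta$ of both $S$ and $R$, and $\rho+\delta+d(w)\ge1/2$. We bound the probability of this for fixed $w$.

If $d(w)\le1/4$, then $\rho\ge1/5$, and (D4) gives the bound $p(w)e^{-\kappa/5}$. If $d(w)>1/4$, use (D3) on $\{\rho<2\delta\}$ and (D4) on its complement to get $p(w)e^{16\delta\kappa}$. Both bounds are at most $p(w)e^{\kappa d(w)/2}e^{16\delta\kappa-\kappa/8}$. Thus $\chi\le e^{22\delta\kappa-\kappa/8}g\le g/10$. ∎

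### D.3 The Tails

**Lemma D.3.** *We have $\mathbb P(S\in U\setminus V)\le g/10$.*

*Proof.* Let $\nu$ be the law of $R$ restricted to the complement of $F\cup V$, plus an atom of mass $p(w)$ at each $w\in\mathcal N$. We claim that every $x\in U\setminus V$ in the support of $S$ admits an integer $k\ge1$ with
$$\mathbb P(S\in x+[\delta b_k])\le e^{-\kappa k/20}\,\nu\{z:\|z-x\|\le L_k\}.\tag{D7}$$

**Step 1: a sequence of saddle points.** Put
$$J_k=\sup_\theta\{\theta\cdot x-\Lambda_S(\theta)-2\delta b_k\cdot|\theta|\}.$$
This sequence is nondecreasing, and it is bounded by $-\log\mathbb P(|S-x|_\infty\le1)<\infty$. By (B1) and the definition of $\Phi$,
$$\mathbb P(S\in x+[\delta b_k])\le e^{\delta\kappa}Qe^{-J_k},\qquad\Phi(x)\le J_1+3\delta\kappa.\tag{D8}$$

The boxes $D_k=\{y:x+b_k/2\le y+a\le x+L_ka\}$ increase with $k$. Each $D_k$ lies within distance $L_k-1$ of $x$. For $\theta\in\Theta_k$, (C3) gives
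$$\Psi_k(\theta):=\min_{y\in D_k}\theta\cdot y-\Lambda_R(\theta)\ \le\ \theta\cdot x-\Lambda_S(\theta)-\tfrac12b_k\cdot|\theta|\ \le\ J_k-\tfrac13b_k\cdot|\theta|.\tag{D9}$$

Let $(\theta_k,y_k)$ be a saddle point of $\theta\cdot y-\Lambda_R(\theta)$ on $\Theta_k\times D_k$. Its value is $v_k=\Psi_k(\theta_k)\ge\Psi_k(0)=0$. Since $J_k$ is bounded, (D9) shows that there is a first index $j$ for which $\theta_j$ is interior to $\Theta_j$. Then
$$I_R(y_j)=v_j,\qquad\Phi(y_k)\le v_k+\delta\kappa\quad\text{for all }k.\tag{D10}$$
The equality holds because an interior maximum of a concave function is global. The inequality follows from $\Theta\subset\Theta_k$ and (C2).

**Step 2: we show that**
$$v_k\le J_k-\kappa k/7\qquad(1\le k\le j).\tag{D11}$$
For $k<j$, the point $\theta_k$ is on the boundary, and (D9) gives $v_k\le J_k-\kappa k/3$. For $k=j$ there are four cases.

- If $j\ge2$ and $\theta_j\in\Theta_{j-1}$, then $v_j\le\Psi_{j-1}(\theta_j)\le v_{j-1}\le J_j-\kappa(j-1)/3$.
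- If $j\ge2$ and $\theta_j\notin\Theta_{j-1}$, then $b_j\cdot|\theta_j|\ge e^{-c}\kappa(j-1)$, and (D9) applies.
- If $j=1$ and $a\cdot|\theta_1|\ge\kappa/2$, then $b_1\cdot|\theta_1|\ge e^{-c}\kappa/2$, and (D9) applies.
- If $j=1$ and $a\cdot|\theta_1|<\kappa/2$, then (D1), (D8) and $d(x)>1/2$ give
$$v_1\le\theta_1\cdot x-\Lambda_S(\theta_1)\le\Phi(\pi x)+\tfrac\kappa2d(x)+\delta\kappa\le J_1-\tfrac\kappa4+4\delta\kappa .$$

**Step 3: proof of (D7).** Let $O=y_j+[3\delta b_j]$. Every $z\in O$ has $z+a\ge x\in U$, so $O$ misses $F$.

Suppose that $O$ also misses $V$. By (B2), (C2), (D10), (D11) and $b_j\ge e^{-cj}a$,
$$\nu(O)\ge\mathbb P(R\in O)\ge e^{-\delta\kappa j}Qe^{-J_j+\kappa j/7}.$$
With (D8), this proves (D7) for $k=j$.

Otherwise choose $z\in O\cap V$. Let $y_0$ be the point of $[x,\pi x]$ at distance $1/2$ from $x$. Since $\pi y_0=\pi x$, we have $y_0\notin V$ and $\Phi(y_0)=\Phi(x)-\kappa/2\le J_1-\kappa/7$.

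The polygonal path through $y_0,y_1,\dots,y_j,z$ meets $\mathcal M$. Choose $k$ so that a meeting point lies on $[y_{k-1},y_k]$, or put $k=j$ if it lies on the last segment. Take $w\in\mathcal N$ within $\delta$ of that point. Convexity and the Lipschitz bound for $\Phi$, with (D10) and (D11), give
$$\|w-x\|\le L_k,\qquad\Phi(w)\le J_k-\kappa k/14+5\delta\kappa .$$
By (D8), the left side of (D7) is at most $e^{-\kappa k/20}p(w)$. This proves (D7).

**Step 4: summation.** For each $k$, take a maximal family of points $x$ satisfying (D7) whose pairwise differences lie outside $[\delta b_k]$. Over all $k$, their boxes $x+[\delta b_k]$ cover the part of $U\setminus V$ in the support of $S$.

Any point of space is within $L_k$ of at most $(1+2L_ke^{ck}/\delta)^N\le e^{\delta\kappa k}$ members of the $k$-th family. Hence, by Lemma D.2,
$$\mathbb P(S\in U\setminus V)\le\nu(\mathbb R^N)\sum_{k\ge1}e^{(\delta-1/20)\kappa k}\le e^{-\kappa/30}\big(\mathbb P(R\notin F\cup V)+g\big).$$
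Splitting according to whether $S\notin U$, $S\in U\setminus V$ or $S\in U\cap V$ gives
$$\mathbb P(R\notin F\cup V)\le g+\mathbb P(S\in U\setminus V)+\chi .$$
Substituting and rearranging proves the lemma. ∎

If $S\in U$ and $R\in F$, then $S\notin V$, or $R\in V$, or the event defining $\chi$ occurs. So (D6) and Lemmas D.2 and D.3 give
$$\mathbb P(R+a\in U)-\mathbb P(S\in U)\ \ge\ \tfrac12g-\mathbb P(R\in F\cap V).\tag{D12}$$

### D.4 First Order: Proof of Part (i)

Here $\gamma=1$. Under FSD, the pairs $(\mathbf 1-B_t,\mathbf 1-A_t)$ satisfy the same hypotheses as $(A_t,B_t)$, with the same $m_t$. Thus (C3) also holds with $(S,R)$ replaced by $(-R,-S)$.

Repeat the proof of Lemma D.3 with
$$(S,R,U,F,V)\quad\text{replaced by}\quad(-R,-S,-F,-U,-V^c),$$
and with $\Phi,p,\pi,\mathcal M,\mathcal N$ reflected through the origin. The set $-F$ is an upper set, $-U=\{x:x+a\notin-F\}$, and $g$ and $\chi$ are unchanged. The three facts of Section D.2 and the conclusions of Lemma D.2 are preserved.

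The only asymmetry is that $\Phi$ and $Q$ were defined from $S$. By (C2), this costs an additive $\delta\kappa$ and a factor $2^N$. The estimates in the proof of Lemma D.3 already allow for both.

We obtain $\mathbb P(R\in F\cap V)\le g/10$. By (D12), $\mathbb P(R+a\in U)\ge\mathbb P(S\in U)$ for every closed upper set $U$. Returning from losses to scores gives part (i). ∎

### D.5 Second Order: Proof of Part (ii)

Let $f:\mathbb R^N\to\mathbb R$ be nondecreasing and convex. Integrating (D12) over the level sets $U=\{f\ge u\}$ gives
$$\mathbb Ef(R+a)-\mathbb Ef(S)\ge\tfrac12\mathbb E\big(f(R+a)-f(S)\big)_+-\mathbb E\big(f(\pi R+a/2)-f(R+a)\big)_+ .\tag{D13}$$

Let $y$ range over a net of $\mathcal B$, and put $\Delta(y)=f(y+3a/4)-f(y+a/4)\ge0$. On $\Omega_y$ we have $f(R+a)-f(S)\ge\Delta(y)$. By (D5), the first term on the right of (D13) is at least
$$\tfrac12e^{-3\delta\kappa}\sum_yp(y)\Delta(y).$$

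For the second term, suppose $\|\pi z-y\|\le\delta$, and let $q\ge0$ be a subgradient of $f$ at $\pi z+a/2$. Then
$$q\cdot a/5\le f(\pi z+7a/10)-f(\pi z+a/2)\le\Delta(y).$$
Consequently
$$f(\pi z+a/2)-f(z+a)\le q\cdot(\pi z-z-a/2)\le5\Delta(y)\big(d(z)-\tfrac12\big)_+ .$$

Now let $z$ range over a net of $\{z:\|\pi z-y\|\le\delta,\ d(z)\ge1/2\}$. Each such point has $\|z-y\|\ge1/2-\delta$. By (D1), (D3) and then (D2),
$$\mathbb E\big[(d(R)-\tfrac12)_+;\ \|\pi R-y\|\le\delta\big]\le e^{7\delta\kappa}p(y)\sum_z\|z-y\|e^{-\kappa\|z-y\|}\le e^{-\kappa/5}p(y).$$
The expectation subtracted in (D13) is therefore at most $5e^{-\kappa/5}\sum_yp(y)\Delta(y)$. It follows that $\mathbb Ef(R+a)\ge\mathbb Ef(S)$.

For a nondecreasing concave utility $u$, take $f(z)=-u\big((T+C/\gamma)\mathbf 1-z/\gamma\big)$. This gives $\mathbb Eu(\mathsf X_T+(C/\gamma)\mathbf 1)\ge\mathbb Eu(\mathsf Y_T)$, which is part (ii). ∎

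## E Proofs of Optimality and of the Corollaries

### E.1 Proof of Theorem 3.2(i)

By adding a constant metric if necessary, assume $N=2d+1$. We construct scores in $[-1,1]^N$. Mapping them affinely to $[0,1]^N$ halves the slack.

Let $\xi$ be uniform on $[0,1]$, and let $\omega$ be independent and uniform on $\{\pm1\}^d$. Set
$$X=(-\xi,\ \xi\omega,\ -\xi\omega),\qquad Y=\begin{cases}(-\xi,0,0)&\text{if }\xi\le1/2,\\-\mathbf 1&\text{otherwise.}\end{cases}$$

**The portfolios are ordered.** By continuity we may assume that the first weight $\lambda_1$ is positive. Then $\lambda\cdot X=-\lambda_1\xi(1-\eta)$, with $\eta$ symmetric and independent of $\xi$.

Fix $u\ge0$ and condition on $|\eta|=z$. If $u\ge1-z$, the probability that $\xi(1-\eta)\le u$ is at least $1/2$. Otherwise it equals $\frac12(\frac u{1-z}+\frac u{1+z})\ge u$. Hence, when $\lambda_1u<1$,
$$\mathbb P(\lambda\cdot X\ge-\lambda_1u)\ge\min(u,\tfrac12)=\mathbb P(\lambda\cdot Y\ge-\lambda_1u).$$
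At thresholds at most $-1$, both probabilities are one. At positive thresholds, the probability for $Y$ is zero.

**The slack is large.** Put $h=T/(2\log 2T)$ and $U=\{z:z_1\ge-h,\ z_i\ge0\text{ for }i\ge2\}$. Computing volumes of simplices, for large $T$,
$$\mathbb P(\mathsf Y_T\in U)\ge\frac{h^T-T(h-\frac12)^T}{T!}\ge\frac{h^T}{2\,T!}.$$

Fix $s\ge0$. The event $\mathsf X_T+s\mathbf 1\in U$ requires $\sum_t\xi_t\le h+s$ and $|\sum_t\xi_t\omega_{t,i}|\le s$ for all $i\le d$.

If $\sum_t\xi_t\ge h/2$, then $\sum_t\xi_t^2\ge h^2/(4T)$. Given such $\xi_t$, the last $d$ events are independent, and each has probability at most $K(s+1)\sqrt T/h$ by the Berry–Esseen theorem. Therefore
$$\mathbb P(\mathsf X_T+s\mathbf 1\in U)\le\frac{h^T}{T!}\Big[2^{-T}+(2T)^{2s}\Big(\frac{K(s+1)\log2T}{\sqrt T}\Big)^d\Big].$$
For $s<d/4$ the bracket tends to zero, so dominance fails for all large $T$. Rescaling gives the bound $d/8$. ∎

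### E.2 Proof of Theorem 3.2(ii) and (iii)

It suffices to take $N=2$. Let $\xi$ be a fair Bernoulli variable and $0\le\beta\le1/12$. Set
$$X=\tfrac12(\xi,1-\xi)+\beta\mathbf 1,\qquad Y=\tfrac12(\xi,\xi).$$
The variable $\lambda\cdot X-\beta$ lies in $[0,\frac12]$ and has mean $\frac14$, so it dominates $\lambda\cdot Y=\xi/2$ in SSD. The mean gap between $\lambda\cdot X$ and $\lambda\cdot Y$ is $\beta$, and their $\mathsf W_1$ distance is at most one. By (1), the violation ratio is at most $(1-\beta)/2$.

Test with $u(x)=\min(x_1,x_2)$. Khintchine's inequality gives
$$s_T^{(2)}\ge\tfrac12\mathbb E\Big|\sum_t\xi_t-\tfrac T2\Big|-\beta T\ge\frac{\sqrt T}6-\beta T .$$
Taking $\beta=0$ proves (iii). For (ii), take $\beta=1-2\varepsilon$ and an integer $T$ with $\frac1{24\beta}\le\sqrt T\le\frac1{12\beta}$. ∎

### E.3 Proof of Corollary 3.3

Taking $\lambda$ to be a coordinate vector shows that $X_t-\beta\mathbf 1\in[0,1]^N$. Apply Theorem 3.1(i) to $X_t-\beta\mathbf 1$ and $Y_t$.

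For optimality, map the pair of Appendix E.1 into $[0,\frac12]^N$ and add $\beta\mathbf 1$ to $X$. For all small $\beta$, dominance fails at $T=\lfloor d/(32\beta)\rfloor$. ∎

### E.4 Proof of Corollary 4.1

Half-spaces have VC dimension $N+1$. The uniform deviation bound for VC classes shows that, with probability at least $1-\alpha$,
$$\eta:=\sup_{\lambda,u}\big(F_{\lambda\cdot X}(u)-F_{\lambda\cdot Y}(u)\big)\le\bar\eta .$$
Independently with probability $\eta$, replace each $X_t$ by $\mathbf 1$ and each $Y_t$ by $0$. Call the results $X_t'$ and $Y_t'$. For $u\in[0,1)$,
$$F_{\lambda\cdot X'}(u)=(1-\eta)F_{\lambda\cdot X}(u)\le(1-\eta)F_{\lambda\cdot Y}(u)+\eta=F_{\lambda\cdot Y'}(u).$$
By Theorem 3.1(i), the modified totals can be coupled so that $\mathsf Y_T'\le\mathsf X_T'+K_\star N\mathbf 1$. Undoing the replacements costs at most their number in each coordinate, and that number has mean $2T\eta$. ∎
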